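\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\P{\mathrm{P}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Instability of accumulating priority networks with a single unbalanced station}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study open networks of $J\ge2$ single-server stations with Poisson arrivals, Markov routing and linear accumulating priorities that restart at every visit. Suppose that two queues at one station differ, by any amount, in the product of accumulation rate and mean service time. We prove that for any upper bounds on the station loads whose sum exceeds one, there is an unstable network on these stations that respects the bounds. For bounds below one, neither hypothesis can be weakened. In particular, with sufficiently long routes, FIFO networks arbitrarily close to Kelly type can be unstable with every load just above $1/J$. The proof constructs a convoy of customers that keeps essentially one server busy at a time.
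\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a network of single-server stations, each operating under the accumulating priority (AP) regime. A waiting customer gains priority linearly, at a rate $b$ determined by the queue it has joined, and a free server takes the customer whose priority is highest. Priority starts from zero at every visit. Equal rates give the first-in first-out (FIFO) discipline, so nearly equal rates look like a harmless way of favouring one group of customers. Call a station \emph{balanced} if the product $bm$ of the accumulation rate and the mean service time is the same for all of its queues. This paper shows that one unbalanced station, however slight the imbalance, can reduce the capacity of an entire network to about that of a single server.

The AP regime was introduced in \cite{K1964}. Its waiting time distributions in the M/G/1 queue were found in \cite{STZ2014}, with health-care targets in mind. Non-linear and delayed accumulation are treated in \cite{LSTZ2017,BS2020}, and heavy loads in \cite{OSZ2020}. Our starting point is the work of Kella and Ravner \cite{KR2017}, who handle L\'evy input by following a tagged particle and the work that overtakes it. These papers concern one station, where the total workload, and hence stability, does not depend on the rates. In a network the order of service matters. Static priorities can cause instability when all loads are below one \cite{LK1991,RS1992}, because classes at different stations may behave as though they shared a server \cite{DV2000}. FIFO can be unstable too \cite{B1994a,S1994}, even at arbitrarily small loads \cite{B1994b}. These FIFO examples use mean service times that differ greatly within a station. If the means at each station are equal, the network is said to be of Kelly type, and FIFO is stable at all loads below one \cite{K1975,B1996}, although static priorities need not be \cite{DW1996}. Other sufficient conditions for stability appear in \cite{CZ1997,ZGH2023}, and \cite{B2008} is a survey. With identical service times FIFO can be unstable at low loads if an adversary varies the arrivals and routes over time \cite{BGL2005}.

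Our main result, Theorem~\ref{thm:main}, applies to any $J\ge2$ given stations of which at least one is unbalanced, with arbitrary service time distributions of finite mean. For any positive $r_1,\ldots,r_J$ with $\sum_jr_j>1$, we construct a network with Poisson arrivals and loads $\rho_j\le r_j$ whose population grows linearly with positive probability. The routes are long, and depend on the stations and on the $r_j$. In particular, every ratio of mean service times other than one can destabilize a FIFO network, and every ratio of accumulation rates other than one can destabilize a network of Kelly type. We know of no earlier example in which either ratio can be taken arbitrarily close to one. Both hypotheses are sharp: linear growth is impossible if $\sum_j\rho_j\le1$, or if all stations are balanced and all loads are below one.

In the construction almost all customers travel together as a convoy, which makes many successive visits to one station while the other servers are mostly idle. Repeated visits, with slow services preceding quick ones, were already used by Bramson \cite{B1994a,B1994b}. The new device is a randomized stretch of route that carries the convoy to the next station while lengthening it by a factor arbitrarily close to one. The unbalanced station shortens the convoy by a fixed factor, so any imbalance is enough to hold it together. The next section contains the single-station estimates behind this last statement.

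\section{Preliminary technicalities}\label{sec:prelim}

This section is deterministic. Consider one non-idling, non-preemptive AP server with two queues $q=0,1$, rates $b_q>0$ and constants $m_q>0$. A station with one queue is the case in which the other stays empty. Each queue is served in order of arrival. A \emph{visit} lasts from joining a queue until the end of service, and the \emph{age} of a customer is the time since its current visit began.

All customers have the same mass, which is at most a small number $\delta$. Let $Z_q(t)$ be the mass in queue $q$, including a customer in service, and let $G_q(t)$ be the cumulative time spent serving that queue. On the time range considered we assume the following.
\begin{itemize}
\item[(S1)] The service times of consecutive customers of queue $q$ with total mass $x$ add up to within $\delta$ of $m_qx$.
\item[(S2)] $Z_0+Z_1\le2$, and the mass that joins during $(u,v]$, $u\ge0$, is $O(v-u+\delta)$.
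\end{itemize}
Throughout the paper, the positive constants $c,C,C_1,C_2$ and those implied by $O(\cdot)$ depend only on $J$ and the numbers $m_q,b_q,r_j$. The values of $c$ and $C$ may change between occurrences.

By (S1), a single service takes time $O(\delta)$. If a customer joined queue $q$ at time $u$, and at time $v$ is at its head or just departing, then
\begin{equation}\label{eq:fifo}
G_q(v)-G_q(u)=m_qZ_q(u)+O(\delta)\ .
\end{equation}

\begin{lemma}\label{lem:visit}
Let $z\ge\delta$, and in (a) and (b) let $[s,t]$ be contained in one visit to queue $q$.
\begin{itemize}
\item[(a)] If the station holds at most $z$ during $[s,t]$, then $t-s=O(z)$. In particular, no visit lasts longer than a constant $C_1$.
\item[(b)] If the other queue holds at most $z\le1$ during $[s,t]$, then the server spends time $O(\sqrt z)$ on it, and $t-s\le m_qZ_q(s)+O(\sqrt z)$. If $[s,t]$ is the whole visit, then $t-s=m_qZ_q(s)+O(\sqrt z)$.
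\item[(c)] A customer whose service begins at a time $v\ge1$ at which the station holds at least $1/2$ has age at least $c$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\beta=\min_qb_q/\max_qb_q$. A customer whose service begins at $v\in[s,t)$ has age at least $\beta(v-s)$.

For (a), put $h=\beta(t-s)/2$. Everyone served during $[t-h,t)$ was present at time $t-h$. The server is busy throughout, so $h=O(z)$ by (S1).

For (b), cover $[s+\sqrt z,t]$ by $O(1/\sqrt z)$ intervals of length at most $\beta\sqrt z$. The customers of the other queue that begin service in one such interval were all present at its start, so they need time $O(z)$. This gives the first claim. The others follow from (S1) and \eqref{eq:fifo}.

For (c), by (S2) some customer present at time $v$ has age at least a positive constant. The age of the customer selected is at least $\beta$ times as large.
\end{proof}

The next lemma says that in a station whose contents change slowly, customers circulate at speeds proportional to their accumulation rates. For stationary mean waiting times under heavy load, the corresponding fact is in \cite{OSZ2020}. We need it on sample paths, where individual waiting times may oscillate.

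\begin{lemma}\label{lem:speed}
Let $\eps$ be small, $\delta\le\eps^9$ and $s\ge1$. Suppose that on $[s,t]$ we have $Z_1=y+O(\delta)$ and $Z_0=1-y+O(\delta)$, where $y$ is non-decreasing with values in $[0,1]$. Suppose that for each $q$ some customer spends $[s,t]$ in consecutive visits to queue $q$ and completes $V_q$ of them. Then
\begin{equation*}
V_1/b_1=V_0/b_0+O\big(\eps(t-s)+\delta^{-2}\big)\ .
\end{equation*}
\end{lemma}
\begin{proof}
Divide $[s,t]$ into $O(1/\delta)$ intervals inside each of which $y$ varies by at most $\delta$. Fix one of them, $I$, of length $T$. There $Z_q=z_q+O(\delta)$ for constants $z_q\ge0$ with $z_0+z_1=1$. Put
\begin{equation*}
p=\sum_qb_qm_qz_q,\quad \sigma_q=\frac{b_qm_qz_q}{p},\quad w_q=\frac{p}{b_q}\ .
\end{equation*}
Then $\sigma_0+\sigma_1=1$ and $c\le w_q\le C$. It suffices to show that the customer in queue $q$ completes
\begin{equation}\label{eq:count}
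T/w_q+O(\eps T+\eps^{-2})
\end{equation}
visits in $I$, since $b_qw_q$ does not depend on $q$. By Lemma~\ref{lem:visit} visits last between $c$ and $C_1$, so those within a bounded distance of the ends of $I$ may be ignored. Inside $I$, \eqref{eq:fifo} reads
\begin{equation}\label{eq:fifo2}
G_q(v)-G_q(u)=\sigma_qw_q+O(\delta)\ .
\end{equation}
Write $\bar q$ for the other queue, and let $\xi=\delta^{1/3}$.

We first claim that $f(u)=G_q(u)-(\sigma_q+\xi)u$ attains its maximum over $I$ within distance $C_1$ of the left end. Otherwise let $v$ be the first point of maximum. Since $f$ increases just before $v$, a customer of queue $q$ is then in service, and $\sigma_q+\xi<1$. Hence $\sigma_{\bar q}>\xi$, and queue $\bar q$ is not empty. Let $w$ be the age of the customer in service, and $\bar w$ the age of the head of queue $\bar q$. From $f(v)\ge f(v-w)$ and \eqref{eq:fifo2},
\begin{equation*}
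(\sigma_q+\xi)w\le\sigma_qw_q+O(\delta)\ ,
\end{equation*}
so $w\le(1-\xi/2)w_q$. The priority rule gives $b_{\bar q}\bar w\le b_qw+O(\delta)$, and therefore $\bar w\le(1-\xi/3)w_{\bar q}$. From $f(v)\ge f(v-\bar w)$ we now get
\begin{equation*}
G_{\bar q}(v)-G_{\bar q}(v-\bar w)\le\sigma_{\bar q}\bar w\le\sigma_{\bar q}w_{\bar q}-c\xi^2\ .
\end{equation*}
This contradicts \eqref{eq:fifo2}, and the claim follows.

The server is always busy. Applying the claim to both queues, we find that $G_q$ increases by $\sigma_qT+O(\xi T+1)$ over $I$. If $\sigma_q\ge\eps^2$, we add \eqref{eq:fifo2} over the visits of our customer and divide by $\sigma_qw_q$. As $\xi\le\eps^3$, this gives \eqref{eq:count}.

If $\sigma_q<\eps^2$, then $Z_q=O(\eps^2)$ and queue $\bar q$ is never empty. By Lemma~\ref{lem:visit}(b), visits to $\bar q$ last $w_{\bar q}+O(\eps)$, and successive services of $\bar q$ begin at most $O(\eps)$ apart. Each of them thus begins at priority $p+O(\eps)$. A customer of queue $q$ that enters service is preferred to the next customer of $\bar q$. It was either absent or passed over when the previous one was selected. Its priority is therefore $p+O(\eps)$ as well. Its visit lasts $w_q+O(\eps)$, which again gives \eqref{eq:count}.
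\end{proof}

\section{Networks of AP queues}\label{sec:model}

There are $J\ge2$ single-server stations, each with a finite non-empty set of queues. Queue $q$ has accumulation rate $b_q>0$ and i.i.d.\ positive service times with mean $m_q<\infty$. Service is non-idling and non-preemptive. Ties go to the earlier arrival, and simultaneous events are processed in a fixed order.

A \emph{network on these stations} consists of finitely many classes, each assigned to a queue, together with Poisson external arrivals of rates $\alpha_k$ and a substochastic routing matrix $P$ of spectral radius less than one. Arrivals, service times and routing choices are independent. Class $k$ inherits $m_k$ and $b_k$ from its queue. The total arrival rates are $\lambda=(I-P^{\top})^{-1}\alpha$, and the load of station $j$ is $\rho_j=\sum_{k\in j}\lambda_km_k$. The network starts empty, and $N(t)$ is the number of customers in it.

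\subsection{The route}\label{sec:route}

Suppose that station $1$ is unbalanced. Label two of its queues $0$ and $1$ so that
\begin{equation*}
\kappa=\frac{b_1m_1}{b_0m_0}<1\ .
\end{equation*}
At each station $j\ge2$ choose one queue and label it $j$. No other queue is used. Write $q'=q+1$ for $q<J$, and $J'=0$. Given positive $r_j$ with $r=\sum_jr_j>1$, put $f_0=f_1=r_1/(2r)$ and $f_j=r_j/r$ for $j\ge2$, so that $\sum_qf_q=1$.

We choose the parameters $\eps,\eta,\theta,1/L,\zeta,1/n_0$ in this order, each sufficiently small given the earlier ones. We also set
\begin{equation*}
\delta=\eta^{3/4},\qquad\gamma=\eta^{1/2}\ .
\end{equation*}

The \emph{block} $B_q$, $0\le q\le J$, consists of $\lceil f_qL/m_q\rceil$ successive visits to queue $q$. The \emph{bridge} $R_q$, $1\le q\le J$, consists of $\lceil3\eta L/\mu_q\rceil$ visits. Each of these is made, independently, to queue $q$ or to queue $q'$, with probabilities
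\begin{equation}\label{eq:bridge}
\pi_q=\frac{\mu_q}{m_q},\qquad 1-\pi_q=\frac{(1+\eps)\mu_q}{m_{q'}}\ .
\end{equation}
These equations determine $\mu_q$, and $c\le\mu_q\le C$. A \emph{lap} is the sequence
\begin{equation*}
B_0\;B_1\;R_1\;B_2\;R_2\;\cdots\;B_J\;R_J\ .
\end{equation*}
Customers arrive at the start of $B_0$ at rate $\frac12(1+r)\theta/L$. After each lap a customer leaves with probability $\theta$, and otherwise begins another. A class records the position in the lap and the queue visited. The mean number of laps is $1/\theta$, so
\begin{equation}\label{eq:load}
\rho_j=\frac{1+r}{2}\Big(\frac{r_j}{r}+O(\eta)\Big)<r_j\ .
\end{equation}

We now single out an event of positive probability, on which the rest of the argument is deterministic. Choose $h\in(0,1]$ such that a service time of queue $0$ exceeds $h$ with positive probability. Condition on the first service lasting longer than $h$, and on exactly $n_0-1$ further arrivals during its first $h$ time units. Take the end of these $h$ units as time $0$.

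Our first requirement concerns finitely many sequences: the service times of each queue, the interarrival times after time $0$, the indicators of the choices made on each bridge, and the indicators of leaving after a lap.
\begin{itemize}
\item[(E1)] For each sequence and every $k$, the sum of the first $k$ terms differs from $k$ times the nominal mean by at most $\zeta(n_0+k)$.
\end{itemize}
The conditional law of these sequences does not depend on $n_0$. By the strong law, the probability of (E1) tends to one as $n_0\to\infty$.

When a customer makes a choice on $R_q$, let $x_q$ and $x_{q'}$ be the fractions of the population that are in the two queues. Let $\omega$ equal $m_qx_q$ or $m_{q'}x_{q'}$, according to the queue chosen. By \eqref{eq:bridge}, its conditional mean given the past is
\begin{equation}\label{eq:mean}
\bar\omega=\mu_q\big(x_q+(1+\eps)x_{q'}\big)\ .
\end{equation}
This is the purpose of the bridge: $\bar\omega$ hardly depends on how the customers are divided between the two queues. Call a crossing of a bridge \emph{regular} if all partial sums of $\omega-\bar\omega$ along it have absolute value at most $\eps\eta L$. Number the crossings in the order in which they begin.
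\begin{itemize}
\item[(E2)] For every $u\ge n_0$, at most $\theta^4u$ of the first $u$ crossings are irregular.
\end{itemize}
To estimate the probability of (E2), fix $a=\lceil\theta^4u\rceil$ of the first $u$ crossings, and a sign for each. Stop the sum along each of them when its absolute value exceeds $\eps\eta L$. The signed total is a martingale with bounded increments, which can move only at $O(a\eta L)$ predictable steps. By the Azuma--Hoeffding inequality, it reaches $a\eps\eta L$ with probability at most $\exp(-ca\eps^2\eta L)$. There are at most $3^u$ choices of crossings and signs. For large $L$ the condition therefore fails for a given $u$ with probability at most $e^{-u}$. So the probability of (E2) also tends to one. From now on we assume (E1) and (E2).

Two customers in the same block are served alternately, so they leave it in the order in which they entered. If the second enters when the first has completed $v$ visits there, then it has $v+1$ visits left to complete when the first leaves.

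We follow a \emph{leader} around the route. Initially it is the first customer. It keeps this role through $B_0$ and $B_1$, but may be replaced at each bridge. Suppose that the leader leaves $B_q$ at time $s_q$, where $q\ge1$. The new leader is the first customer to enter $B_{q'}$ after a regular crossing of $R_q$ begun at or after $s_q$. Thus a customer that enters a block no earlier than the leader also enters all subsequent blocks no earlier than the leader, as long as its crossings are regular.

Let $t_0=0,t_1,t_2,\ldots$ be the times at which the leader enters $B_0$. Call $[t_i,t_{i+1}]$ \emph{cycle} $i$, and put $n_i=N(t_i)$. In a given cycle, a customer has \emph{lag at most $\ell$ in $B_q$} if it enters $B_q$ no earlier than the leader, at a time when the leader has completed at most $\ell L/m_q$ visits there. The first such entry is always the one meant.

\subsection{One cycle}\label{sec:cycle}

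Choose $C_2$ so that a lap whose visits last at most $C_1$ takes at most $C_2L/4$. We prove the following two statements by induction.
\begin{itemize}
\item[(H$_i$)] At least $(1-\delta)n_i$ customers have lag at most $\eta$ in $B_0$ in cycle $i$.
\item[(G$_i$)] Cycle $i$ lasts at most $C_2Ln_i$, during it $n_i/2\le N\le2n_i$, and $n_{i+1}\ge\big(1+\frac14(r-1)\theta\big)n_i$.
\end{itemize}
The initial customers have lag zero, so (H$_0$) holds. Assume (H$_l$) for $l\le i$ and (G$_l$) for $l<i$. Then
\begin{equation}\label{eq:past}
\sum_{l\le i}n_l\le\frac{Cn_i}{\theta},\qquad T_i:=t_i+C_2Ln_i\le\frac{CLn_i}{\theta}\ .
\end{equation}

\emph{We now measure both time and numbers of customers in units of $n_i$.} By \eqref{eq:past} and the choice of $\zeta$, the errors allowed by (E1) up to time $T_i$ are at most $\theta^2$. The visits completed in an interval of length $h$ therefore have mass $O(h+\theta^2)$. During $[t_i,T_i]$ the mass of completed laps is $O(1)$, and external arrivals and departures have mass $O(\theta)$. Hence $N=1+O(\theta)$ there, and every station satisfies (S1) and (S2) up to time $T_i$. Every crossing is preceded by a whole block, so the crossings begun by time $T_i$ have mass $O(1/\theta)$. By (E2), the irregular ones have mass $O(\theta^3)$.

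Call a customer \emph{good for cycle $i$} if by time $T_i$ it has neither left nor begun an irregular crossing. It is then good for all earlier cycles too. The \emph{convoy} consists of the good customers with lag at most $\eta$ in $B_0$. Its mass is at least $1-2\delta$. All other customers present at some time in $[t_i,T_i]$ are \emph{outsiders}, and their total mass is at most $3\delta$. By Lemma~\ref{lem:visit}(a) and the choice of $C_2$, the convoy completes two laps before $T_i$. In particular, all the leaders needed below exist, and $t_{i+1}<T_i$.

Suppose that the convoy has lag at most $\eta$ in $B_q$. We say that it \emph{rests} in $B_q$ from the entry of its last member until the leader leaves. We use two facts about this period.
\begin{itemize}
\item[(R1)] A visit to queue $q$ begun during the rest lasts at least $m_q(1-C\delta)$, by \eqref{eq:fifo}. The rest therefore lasts at least $(f_q-C\delta)L$.
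\item[(R2)] During the rest, a customer needs time $O(\delta L)$ to cover any part of a lap that avoids the blocks at the convoy's station.
\end{itemize}
For (R2), the other stations hold only outsiders, so visits to them last $O(\delta)$ by Lemma~\ref{lem:visit}(a). The remaining visits are on bridges, and there are $O(\eta L)$ of them.

\begin{lemma}\label{lem:shorten}
Let $\eta\le\ell\le\gamma$. A customer with lag at most $\ell$ in $B_0$ has lag at most $(\kappa+C\eps)\ell$ in $B_1$.
\end{lemma}
\begin{proof}
Let the leader and this customer leave $B_0$ at times $s$ and $t$. In between, the customer completes $V_0\le\ell L/m_0+1$ visits, so $t-s=O(\ell L)$. While the leader is in $B_1$ the whole convoy is at station $1$. By Lemma~\ref{lem:visit}(c), the leader is therefore still in $B_1$ at time $t$. Apply Lemma~\ref{lem:speed}, with $y$ the fraction of the convoy that has entered $B_1$. The number $V_1$ of visits completed by the leader satisfies
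\begin{equation*}
m_1V_1=\kappa m_0V_0+O(\eps\ell L+\delta^{-2})\le(\kappa+C\eps)\ell L\ .\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:cross}
Let $1\le q\le J$ and $\kappa\eta\le\ell\le\gamma$, and suppose that the convoy has lag at most $\eta$ in $B_q$. Then a good customer with lag at most $\ell$ in $B_q$ has lag at most $(1+C\eps)\ell$ in the next block $B_{q'}$. The whole convoy enters $B_{q'}$ by time $s_q+5\eta L$.
\end{lemma}
\begin{proof}
Let $e$ be the time at which the new leader enters $B_{q'}$, and let $I$ be the period from $s_q$ until it leaves $B_{q'}$. During $I$ the convoy is in $B_q$, $R_q$ or $B_{q'}$, so all queues other than $q,q'$ hold only outsiders. By Lemma~\ref{lem:visit}(b), a visit on $R_q$ within $I$ lasts $\omega+O(\sqrt\delta)$. By \eqref{eq:mean}, $\bar\omega=\mu_q+O(\eps)$. A regular crossing within $I$ therefore takes $(3+O(\eps))\eta L$. In particular,
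\begin{equation}\label{eq:front}
e\ge s_q+(3-C\eps)\eta L\ .
\end{equation}
Visits to $q$ within $I$ last at most $m_q+O(\sqrt\delta)$. So the convoy has left $B_q$ by time $s_q+2\eta L$.

We show next that queue $q$ nearly empties. From that time on, divide $I$ into rounds. A round that starts with $Z_q=z$ has length $h=m_qz+C\sqrt\delta$. By Lemma~\ref{lem:visit}(b), $C$ can be chosen so that all visits to $q$ in progress at the start of a round end within it. Let $a$ and $a'$ be the masses of the visits on $R_q$ completed during the round at $q$ and at $q'$. Then
\begin{equation*}
a\ge z-3\delta,\qquad a'\le h/m_{q'}+O(\delta)\ .
\end{equation*}
Only outsiders enter the bridge during the round. A repeated entry requires a whole lap, so repeated entries have mass $O(1/L)$. The choices made on $R_q$ thus have mass at most $a+a'+O(\delta)$. Every member of the convoy in queue $q$ is on $R_q$. By (E1) and \eqref{eq:bridge}, at the end of the round
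\begin{align*}
Z_q&\le z-a+\pi_q(a+a')+O(\delta)\\
&\le\big(1-\eps\mu_q/m_{q'}\big)z+O(\sqrt\delta)\ .
\end{align*}
After a number of rounds that depends only on $\eps$ and $\delta$, every round starts with $z=O(\sqrt\delta/\eps)$. Within a round, $Z_q\le z+O(h)$. As $L$ is large, \eqref{eq:front} shows that $Z_q\le\eps$ from time $e$ to the end of $I$.

It follows that $Z_{q'}\ge1-2\eps$ during that time. Each visit of the new leader in $B_{q'}$ then lasts at least $(1-3\eps)m_{q'}$, and $I$ has length at least $cL$. A good customer with lag at most $\ell$ has at most $\ell L/m_q+1$ visits of $B_q$ left at time $s_q$. It completes these and its crossing within $I$, and enters $B_{q'}$ by time
\begin{equation*}
s_q+(1+C\eps)(\ell+3\eta)L\ .
\end{equation*}
For $\ell=\eta$ this is at most $s_q+5\eta L$. By \eqref{eq:front} and $\ell\ge\kappa\eta$, it is also at most $e+(1+C\eps)\ell L$. The lower bound on the visits of the leader now gives the bound on the lag.
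\end{proof}

Let $\bar\kappa=(1+\kappa)/2$. We take $\eps$ so small that $(\kappa+C\eps)(1+C\eps)^J\le\bar\kappa$. Applying the two lemmas successively, we see that the convoy has lag at most $\eta$ in every block of the cycle, and in $B_0$ in the next cycle. Moreover, for a good customer and $\eta\le\ell\le\gamma$, the lags in $B_0$ satisfy
\begin{equation}\label{eq:contract}
\begin{split}
&\text{lag at most $\ell$ in cycle $i$}\\
&\quad\Longrightarrow\ \text{lag at most $\bar\kappa\ell$ in cycle $i+1$.}
\end{split}
\end{equation}

\begin{lemma}\label{lem:growth}
Statement \textup{(G$_i$)} holds.
\end{lemma}
\begin{proof}
Only the growth remains to be proved. By (R1) the cycle lasts at least $(1-C\delta)L$, so the external arrivals have mass at least $\frac12(1+r)\theta(1-C\delta)$.

We count the laps completed in $(t_i,t_{i+1})$. A member of the convoy completes at most one. For the outsiders, divide the cycle into its $J+1$ rests and $J+2$ remaining intervals. By the last two proofs, the latter have total length $O(\eta L)$. During a rest a whole lap takes at least $cL$, by (R1), so each outsider completes $O(1)$ laps. The visits completed in the remaining intervals have mass $O(\eta L)$, so the laps contained in one of these intervals have mass $O(\eta)$. Each outsider completes at most one other lap per interval.

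The total is at most $1+C\delta$. By (E1), the departures have mass at most $\theta(1+C\delta)$. The net gain is at least $\frac14(r-1)\theta$.
\end{proof}

\subsection{Instability}\label{sec:unstable}

It remains to show that almost all newcomers join the convoy. The outsiders may be anywhere on the route, and we use nothing about them except their small mass.

\begin{lemma}\label{lem:capture}
Consider a customer that enters $B_0$ during cycle $i$, no earlier than the leader.
\begin{itemize}
\item[(a)] If it enters by time $s_J-\gamma L$ and is good for cycle $i$, then it has lag at most $\gamma$ in $B_0$ in cycle $i+1$.
\item[(b)] Suppose that \textup{(H$_{i+1}$)} holds. If the customer enters during $[s_J-\gamma L,s_J-\eta L]$ and is good for cycle $i+1$, then it has lag at most $\gamma$ in $B_0$ in cycle $i+2$.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases the customer stays behind the leader, so it begins its next lap no earlier than the leader of cycle $i+1$.

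(a) The convoy rests in $B_J$ during $[s_J-\gamma L,s_J]$. By (R2), the customer reaches $B_J$ by time $s_J$. By time $s_J+5\eta L$ the convoy rests in $B_0$. By (R2) again, the customer enters $B_0$ by time $s_J+C\delta L$. By (R1), its lag is at most $\eta+C\delta\le\gamma$.

(b) Station $1$ holds only outsiders during $[s_J-\eta L,s_J]$. By time $s_J$ the customer has therefore completed at least $c\eta L/\delta=c\eta^{1/4}L$ visits of $B_0$. The leader of cycle $i+1$ has not yet entered $B_0$. We now use the estimates for cycle $i+1$, whose unit differs from $n_i$ by a factor $1+O(\theta)$.

When the customer leaves $B_0$, the leader still has at least $c\eta^{1/4}L$ visits to make there. Its last $c\eta^{1/4}L$ visits fall within the rest, and each takes at least $m_0/2$. The customer's visits take at most $C_1$. So when the leader enters $B_1$, the customer has completed at least $c\eta^{1/4}L$ visits there, with a smaller $c$. By the same reasoning, the customer has already left $B_1$ throughout the last $c\eta^{1/4}L$ time units of the rest in $B_1$. Since $\delta$ is much smaller than $\eta^{1/4}$, (R2) shows that it finishes its lap before that rest ends. It then enters $B_0$ again, and part (a) applies to it in cycle $i+1$.
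\end{proof}

We can now close the induction. Choose $K\ge2$, depending on $\eta$, with $\bar\kappa^{K-2}\gamma\le\eta$. Call an external arrival \emph{late} if it occurs after the time $s_J-\eta L$ of its cycle. By \eqref{eq:contract} and Lemma~\ref{lem:capture}, a customer present at time $t_{i+1}$ has lag at most $\eta$ in $B_0$ in cycle $i+1$, unless it falls into one of three groups. We count them in the original units.
\begin{itemize}
\item It is not good for cycle $i$. There are $O(\theta n_i)$ such customers.
\item It arrived during one of the last $K$ cycles, after time $0$. There are $O(K\theta n_i)$ such customers.
\item It arrived late in some cycle $l\le i$. By Lemma~\ref{lem:cross}, the late part of cycle $l$ lasts at most $6\eta Ln_l$, and so contains $O(\eta\theta n_l)$ arrivals. By \eqref{eq:past}, there are $O(\eta n_i)$ such customers in all.
\end{itemize}
Part (b) of the lemma is used here only for cycles $l\le i-1$, for which (H$_{l+1}$) is known. Since $\delta=\eta^{3/4}$ and $\theta$ is chosen after $\eta$, the three groups together have fewer than $\delta n_{i+1}$ members. This proves (H$_{i+1}$), and we arrive at the main theorem.

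\begin{theorem}\label{thm:main}
Let $J\ge2$, and suppose that some station has two queues with different values of $b_qm_q$. For any positive $r_1,\ldots,r_J$ with $\sum_jr_j>1$, there is a network on these stations with $\rho_j\le r_j$ for all $j$ such that
\begin{equation*}
\P\Big(\liminf_{t\to\infty}N(t)/t>0\Big)>0\ .
\end{equation*}
Almost surely one of its busy periods never ends. If the service times are exponential, then $N(t)\to\infty$ almost surely.
\end{theorem}
\begin{proof}
The loads are given by \eqref{eq:load}. With positive probability the initial condition, (E1) and (E2) all hold, and then (G$_i$) holds for every $i$. On this event the first busy period is infinite. By \eqref{eq:past}, $N(t)\ge n_i/2\ge c\theta t/L$ for $t$ in cycle $i$, in the original units. The network regenerates whenever it empties, so almost surely it empties only finitely often.

With exponential service times, a network holding at most $M$ customers empties within one time unit with a probability that is bounded below in terms of $M$. By the conditional Borel--Cantelli lemma, the set of times at which $N\le M$ is almost surely bounded.
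\end{proof}

\subsection{Sharpness and special cases}\label{sec:sharp}

Call a network \emph{rate stable} if $N(t)/t\to0$ almost surely. The next statement shows that both hypotheses of Theorem~\ref{thm:main} are needed. Case (i) is a standard consequence of work conservation, and case (ii) adapts Bramson's entropy argument for FIFO networks \cite{B1996}. Both are proved in the appendix.

\begin{proposition}\label{prop:stable}
A network is rate stable if (i) $\sum_j\rho_j\le1$, or if (ii) every station is balanced and $\rho_j<1$ for all $j$.
\end{proposition}

\begin{corollary}\label{cor:dichotomy}
Fix $J\ge2$ stations and $r_1,\ldots,r_J\in(0,1)$. Every network on these stations with $\rho_j\le r_j$ for all $j$ is rate stable if and only if all stations are balanced or $\sum_jr_j\le1$.
\end{corollary}

For example, let all service times be exponential with mean $1$, and let all rates be $1$. Every network with loads below one then has Kelly's product-form stationary distribution \cite{K1975}. Now add one queue at one station, changing either its mean to $1.001$ or its accumulation rate to $1.001$. In the first case all stations are still FIFO, and in the second all networks are still of Kelly type. In both cases there are unstable networks with two stations and loads at most $0.51$. There are also unstable networks with $101$ stations and loads at most $0.01$, whereas with $100$ stations such loads guarantee rate stability.

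\section{Concluding remarks}\label{sec:conclusion}

At a single station the accumulation rates can be chosen freely to meet waiting time targets. In a network whose routing is unrestricted, Corollary~\ref{cor:dichotomy} leaves only two possibilities. Either the rates at each station are inversely proportional to the mean service times, or upper bounds on the loads guarantee rate stability only when one server could do all the work.

The routes in our construction become longer as $\kappa$ or $\sum_jr_j$ approaches one. We make no claim that a small imbalance destabilizes a given routing, and it would be useful to know how long the routes must be as a function of $1-\kappa$. We have also treated only discrete customers. A version for the L\'evy particle input of \cite{KR2017} would first require a construction of the network dynamics in the presence of feedback.

\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{prop:stable}]
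Discard the classes with $\lambda_k=0$. Let $A_k(t)$ and $D_k(t)$ count the arrivals to class $k$ and the departures from it. Let $F_k(t)$ be the time at which its oldest present customer joined, or $t$ if there is none. Fix a sample path on which the strong law holds for the external arrivals, service times and routing choices of every class.

Any sequence $n\to\infty$ has a subsequence along which $A_k(nt)/n$ and $D_k(nt)/n$ converge uniformly on $[0,1]$ to Lipschitz functions. By Helly's theorem, we may assume that $F_k(nt)/n$ converges pointwise. Use the same letters for the limits. It suffices to show that $A=D$.

Put $a_k=A_k'$, $d_k=D_k'$, $w_k(t)=t-F_k(t)$ and $p_j=\max_{k\in j}b_kw_k$. Each class is served in order of arrival, so $D_k=A_k\circ F_k$. Almost everywhere, $a=\alpha+P^{\top}d$ and
\begin{equation}\label{eq:fluid}
\sum_{k\in j}m_kd_k\le1,\qquad\sum_{k\in j}m_kd_k\,b_kw_k=p_j\ .
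\end{equation}
For the last relation, note that the longest service begun by time $n$ is $o(n)$. So the priority of a customer in service is within $o(n)$ of the highest at its station. Integrate over time and pass to the limit. This is permitted because the scaled ages converge boundedly, and the indicator of serving class $k$ converges weakly to $m_kd_k$.

In case (i), let $U=m^{\top}(I-P^{\top})^{-1}(A-D)$. If $U>0$ then some $p_j>0$, and \eqref{eq:fluid} gives $\sum_{k\in j}m_kd_k=1$. Hence $U'=\sum_j\rho_j-\sum_km_kd_k\le0$ almost everywhere on $\{U>0\}$. Thus $U=0$ and $A=D$.

In case (ii), multiply the rates at each station by a constant so that $b_km_k=1$. Let $p=\sum_jp_j$. For almost every $u$, by \eqref{eq:fluid}, the function $v\mapsto p(v)-\sum_kd_k(u)w_k(v)$ is non-negative and vanishes at $v=u$. So $p'=\sum_kd_k(1-F_k')$ almost everywhere. Since $p(0)=0$ and $p(t)-Ct$ is non-increasing,
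\begin{equation}\label{eq:p}
p(t)\le\sum_k\int_0^td_k(1-F_k')\,du\ .
\end{equation}

Let $h_k(x)=x\log(x/\lambda_k)-x$. Then $h_k(x)+\lambda_k=\lambda_k\phi(x/\lambda_k)$, where $\phi(y)=y\log y-y+1$ is convex, non-negative and zero at $1$. By Jensen's inequality,
\begin{equation*}
\lambda_k\phi(a_k/\lambda_k)\le\sum_l\lambda_lP_{lk}\,\phi(d_l/\lambda_l)\ .
\end{equation*}
Summing over $k$ gives $\sum_kh_k(a_k)\le\sum_kh_k(d_k)$.

As $D_k=A_k\circ F_k$ is continuous, $F_k$ maps the measure $dD_k$ on $[0,t]$ to the measure $dA_k$ on $[0,F_k(t)]$. In particular, the chain rule $d_k=(a_k\circ F_k)F_k'$ holds $dD_k$-almost everywhere. Therefore
\begin{align*}
\int_0^{F_k(t)}h_k(a_k)\,du&=\int_0^t\big(h_k(d_k)-d_k\log F_k'\big)\,du\\
&\ge\int_0^t\big(h_k(d_k)+d_k(1-F_k')\big)\,du\ .
\end{align*}
Sum over $k$, and use \eqref{eq:p}, the consequence of Jensen's inequality, and $h_k\ge-\lambda_k$. This yields
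\begin{align*}
\sum_jp_j(t)&\le-\sum_k\int_{F_k(t)}^th_k(a_k)\,du\\
&\le\sum_k\lambda_kw_k(t)\le\sum_j\rho_jp_j(t)\ .
\end{align*}
All $\rho_j$ are below one, so $p=0$. Hence $F_k(t)=t$ and $A=D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL2005}
R.~Bhattacharjee, A.~Goel, and Z.~Lotker.
\newblock Instability of FIFO at arbitrarily low rates in the adversarial queueing model.
\newblock {\em SIAM Journal on Computing}, 34(2):318--332, 2005.

\bibitem{BS2020}
B.~Bilodeau and D.~A. Stanford.
\newblock High-priority expected waiting times in the delayed accumulating priority queue with applications to health care KPIs.
\newblock arXiv:2001.06054, 2020.

\bibitem{B1994a}
M.~Bramson.
\newblock Instability of FIFO queueing networks.
\newblock {\em Annals of Applied Probability}, 4(2):414--431, 1994.

\bibitem{B1994b}
M.~Bramson.
\newblock Instability of FIFO queueing networks with quick service times.
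\newblock {\em Annals of Applied Probability}, 4(3):693--718, 1994.

\bibitem{B1996}
M.~Bramson.
\newblock Convergence to equilibria for fluid models of FIFO queueing networks.
\newblock {\em Queueing Systems}, 22:5--45, 1996.

\bibitem{B2008}
M.~Bramson.
\newblock {\em Stability of Queueing Networks}.
\newblock Lecture Notes in Mathematics 1950. Springer, 2008.

\bibitem{CZ1997}
H.~Chen and H.~Zhang.
\newblock Stability of multiclass queueing networks under FIFO service discipline.
\newblock {\em Mathematics of Operations Research}, 22(3):691--725, 1997.

\bibitem{DV2000}
J.~G. Dai and J.~H. Vande~Vate.
\newblock The stability of two-station multitype fluid networks.
\newblock {\em Operations Research}, 48(5):721--744, 2000.

\bibitem{DW1996}
J.~G. Dai and G.~Weiss.
\newblock Stability and instability of fluid models for reentrant lines.
\newblock {\em Mathematics of Operations Research}, 21(1):115--134, 1996.

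\bibitem{KR2017}
O.~Kella and L.~Ravner.
\newblock Lowest priority waiting time distribution in an accumulating priority L\'evy queue.
\newblock arXiv:1607.00609, 2016.

\bibitem{K1975}
F.~P. Kelly.
\newblock Networks of queues with customers of different types.
\newblock {\em Journal of Applied Probability}, 12(3):542--554, 1975.

\bibitem{K1964}
L.~Kleinrock.
\newblock A delay dependent queue discipline.
\newblock {\em Naval Research Logistics Quarterly}, 11(3-4):329--341, 1964.

\bibitem{LSTZ2017}
N.~Li, D.~A. Stanford, P.~Taylor, and I.~Ziedins.
\newblock Nonlinear accumulating priority queues with equivalent linear proxies.
\newblock {\em Operations Research}, 65(6):1712--1721, 2017.

\bibitem{LK1991}
S.~H. Lu and P.~R. Kumar.
\newblock Distributed scheduling based on due dates and buffer priorities.
\newblock {\em IEEE Transactions on Automatic Control}, 36(12):1406--1416, 1991.

\bibitem{OSZ2020}
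B.~Oz, S.~Shneer, and I.~Ziedins.
\newblock Static vs accumulating priorities in healthcare queues under heavy loads.
\newblock arXiv:2003.14087, 2020.

\bibitem{RS1992}
A.~N. Rybko and A.~L. Stolyar.
\newblock Ergodicity of stochastic processes describing the operation of open queueing networks.
\newblock {\em Problems of Information Transmission}, 28(3):199--220, 1992.

\bibitem{S1994}
T.~I. Seidman.
\newblock ``First come, first served'' can be unstable!
\newblock {\em IEEE Transactions on Automatic Control}, 39(10):2166--2171, 1994.

\bibitem{STZ2014}
D.~A. Stanford, P.~Taylor, and I.~Ziedins.
\newblock Waiting time distributions in the accumulating priority queue.
\newblock {\em Queueing Systems}, 77(3):297--330, 2014.

\bibitem{ZGH2023}
F.~Zhao, I.~Gurvich, and J.~Hasenbein.
\newblock A hierarchical approach to robust stability of multiclass queueing networks.
\newblock arXiv:2303.17746, 2023.

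\end{thebibliography}

\end{document}
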